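# Limits of hazard ratio inference from many 2 by 2 tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common odds ratio or probability ratio can be estimated at the root-$J$ rate from $J$ small 2 by 2 tables. We determine how far this extends to the hazard ratio of a grouped proportional hazards model. The tables are independent, with $N$ subjects per group and arbitrary baseline cumulative hazards in a compact subinterval of $(0,\infty)$. We let $N\to\infty$ with $N=o(L)$, where $L=\log J$. Over a compact interval of hazard ratios around 1, we find the logarithm of the minimax risk with its exact leading constant. The risk is $\exp[-\{1+o(1)\}\{2NL\log(L/N)\}^{1/2}]$ when $L=o(N^3\log N)$, and it reaches the floor $N^{-\{1+o(1)\}N^2}$ at $L\sim(8/27)N^3\log N$. A fixed hazard ratio can be much easier. At a badly approximable value, such as any quadratic irrational, differences of the parametric order $(NJ)^{-1/2}$ are detectable if and only if $N$ is at least of order $(L/\log L)^{2/3}$.

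## 1 Introduction

Stratified comparisons of two groups are usually summarized by an odds, probability, or hazard ratio. For the first two, Tan (2019) gave simple unbiased estimating functions, leading to the weighted Mantel–Haenszel and Breslow–Peto estimators. These are consistent and asymptotically normal with a few large tables (Setting I) or many sparse tables (Setting II). Both ratios approach the hazard ratio as the time intervals shrink. For intervals of positive length, however, proportional hazards lead to the complementary log-log model (Prentice & Gloeckler 1978). Tan noted that likelihood estimation in this model is questionable when nuisance parameters are numerous. It is natural to ask whether some other method can do for the hazard ratio what his estimators do for the other two ratios.

Partial answers are available from work on binary panel data, where a table corresponds to an individual with a binary regressor. For fixed table sizes, identification can fail outside special links (Johnson 2004; Chamberlain 2010), and exact moment restrictions require special structure (Bonhomme 2012; Davezies et al. 2020). For growing sizes, modified profile likelihood is justified when $N$ exceeds a power of $J$ (Sartori 2003). Dhaene & Weidner (2023) studied the same two-binomial design, mainly with a probit link, and proposed corrections conjectured to remove bias of any polynomial order. For average effects, Chernozhukov et al. (2013) obtained exponentially shrinking bounds and Beyhum et al. (2026) obtained exponentially small bias. An error bound of the form $e^{-cN}$ falls below $J^{-1/2}$ only if $N$ is at least of order $\log J$. To our knowledge, the attainable accuracy for smaller growing tables has not been determined.

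We give matching lower and upper bounds in that range. We assume independent tables with equal group sizes, and baseline cumulative hazards bounded away from 0 and $\infty$.

First, we find the exact first-order behavior of the log minimax risk over an interval of hazard ratios around 1. No estimator attains a polynomial rate in $J$ uniformly. Until the risk reaches its floor, the lower bound comes from hazard ratios extremely close to, but different from, 1.

Second, we study tests of a fixed hazard ratio, where the answer depends on how well that value is approximated by rationals. For badly approximable values, the full parametric rate is attainable with tables much smaller than $\log J$, and we identify the necessary size.

Table 1 collects the results.

**Table 1: Best attainable accuracy when $N\to\infty$ and $N=o(L)$, $L=\log J$**

| Problem | Range | Accuracy |
|---|---|---|
| Uniform estimation | $L=o(N^3\log N)$ | $\exp[-\{1+o(1)\}\sqrt{2NL\log(L/N)}]$ |
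| Uniform estimation | $L\ge\{8/27-o(1)\}N^3\log N$ | $N^{-\{1+o(1)\}N^2}$ |
| Testing almost any value | $N\ge\{1-o(1)\}(L/\log L)^{1/2}$ | $J^{-1/2+o(1)}$ |
| Testing a badly approximable value | $N\ge c(L/\log L)^{2/3}$ | order $(NJ)^{-1/2}$ |

Note: In the last three rows, the range is also necessary for the stated accuracy.

## 2 Hazard ratio inference from 2 by 2 tables

Consider $J$ independent tables with $N$ subjects in each of two groups. The numbers of survivors in table $j$ are independent, with

$$
n_{12j}\sim\mathrm{Bin}(N,e^{-\theta t_j}),\qquad n_{22j}\sim\mathrm{Bin}(N,e^{-t_j}). \tag{1}
$$

The baseline cumulative hazards $t_j$ are arbitrary points of a known interval $\mathcal T=[t_-,t_+]$, where $0<t_-<t_+<\infty$. The hazard ratio $\theta$ lies in a compact interval $\Theta\subset(0,\infty)$ with 1 in its interior. Write $L=\log J$. We call the regime $N\to\infty$, $L/N\to\infty$ Setting III (many slowly growing tables).

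For a distribution $G$ on $\mathcal T$, let $\phi_G(s)=\int e^{-st}\,dG(t)$, and let $P_{\theta,G}$ be the law of one table whose baseline is drawn from $G$. With $(n)_a$ denoting a falling factorial, define

$$
\hat m_{ab}=\frac1J\sum_{j=1}^J\frac{(n_{22j})_a\,(n_{12j})_b}{(N)_a\,(N)_b},\qquad 0\le a,b\le N.
$$

The mean of $\hat m_{ab}$ is $\phi_G(a+b\theta)$, where $G$ is the empirical distribution of the $t_j$. We refer to the numbers $a+b\theta$ as nodes. All proofs are in the Supplement.

### 2.1 Point estimation

Let $\hat\theta$ be the first component of a minimizer of $\max_{a,b}|\hat m_{ab}-\phi_G(a+b\theta)|$ over $(\theta,G)$. Define

$$
\mathcal R(N,J)=\inf_{\tilde\theta}\ \sup_{\theta\in\Theta,\ t_1,\ldots,t_J\in\mathcal T}E|\tilde\theta-\theta|,
$$

where the infimum is over all estimators. With $k(r)=r(2N-r)\log r$, put

$$
\Phi=\min\left[N^2\log N,\ \min_{r=1,\ldots,N}\left\{\frac{L}{2r}+k(r)\right\}\right]. \tag{2}
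$$

**Proposition 1.** *Under model (1) in Setting III,*

$$
\log\mathcal R(N,J)=-\{1+o(1)\}\Phi,
$$

*and the maximum risk of $\hat\theta$ satisfies the same relation.*

**Corollary 1.** *Under model (1) in Setting III, $\mathcal R(N,J)=J^{-o(1)}$. Moreover:*

*(i) If $L=o(N^3\log N)$, then $-\log\mathcal R(N,J)\sim\{2NL\log(L/N)\}^{1/2}$.*

*(ii) If $L/(N^3\log N)\to\tau\in(0,\infty]$, then*

$$
\frac{-\log\mathcal R(N,J)}{N^2\log N}\to\min\left\{1,\ \inf_{0<x\le1}\left(\frac{\tau}{2x}+2x-x^2\right)\right\}.
$$

*This limit equals 1 if and only if $\tau\ge8/27$.*

The form of (2) can be understood as follows. For $\theta=1+\epsilon$ with small $\epsilon$, the nodes form tight clusters at the integers. Suppose that the moments under two hazard ratios agree at $r$ nodes of each cluster. They then agree to about $\epsilon^r$ at the remaining nodes, which is undetectable if $\epsilon\approx J^{-1/(2r)}$. The matching imposes about $r(2N-r)$ constraints on the baseline distribution. These can be met when the hazard ratios differ by about $\epsilon e^{-k(r)}$. The harder part of Proposition 1 is to show that no other pair in $\Theta$ is more difficult to distinguish.

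**Remark 1.** The term $N^2\log N$ in (2) comes from hazard ratios that give exactly the same distribution of a table. Coman & Poletsky (2010) found the same order for the growth of polynomials bounded on the curve $(e^z,e^{\theta z})$, with a similar dependence on rational approximation. Their estimates for products of node differences are the closest precedent for Lemma S1. Those estimates concern one curve, whereas Proposition 1 requires separating all mixtures on two curves in the presence of noise.

**Remark 2.** Several general ideas in the proofs are borrowed. These include moment matching for lower bounds (e.g., Lepski et al. 1999), the use of a modulus of continuity (Donoho & Liu 1991), and extrapolation from many zeros of an analytic function, as in transcendence theory (Baker 1975).

### 2.2 Hypothesis testing

Fix $\theta_0$ in the interior of $\Theta$. Consider tests of $\theta=\theta_0$ against $|\theta-\theta_0|\ge\delta$, with each error probability maximized over the corresponding hypothesis and over $t_1,\ldots,t_J$. Let $\delta^*(\theta_0)$ be the infimum of those $\delta$ for which the two maximal errors can sum to at most $1/2$. Define

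$$
\epsilon_N(\theta)=\min\{|q\theta-p|:\ p,q\in\{1,\ldots,N\}\}.
$$

**Proposition 2.** *Assume that $\epsilon_N(\theta_0)\ge e^{-N}$ for all large $N$. Under model (1) in Setting III,*

$$
-\log\delta^*(\theta_0)\sim\min(L/2,\ N^2\log N).
$$

The assumption holds for every irrational that is not a Liouville number, and hence for almost every $\theta_0$.

Proposition 2 ignores factors of size $J^{o(1)}$, so it does not say when the parametric rate holds. We settle this when $\theta_0$ is badly approximable, meaning that $q|q\theta_0-p|$ is bounded away from 0 over integers $p$ and $q\ge1$. Such numbers form a dense null set containing all quadratic irrationals.

**Proposition 3.** *Assume that $\theta_0$ is badly approximable, and let $\Delta=L^2/(N^3\log^2N)$. There are constants $c,C>0$, depending only on $(\theta_0,\Theta,\mathcal T)$, such that the following hold eventually under model (1) in Setting III.*

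*(i) $\delta^*(\theta_0)\ge c\,(NJ)^{-1/2}\exp\{c\min(\Delta,N)\}$.*

*(ii) If $\Delta=o(N)$, then $\delta^*(\theta_0)\le C\,(NJ)^{-1/2}\exp(C\Delta)$.*

**Corollary 2.** *Consider model (1) in Setting III.*

*(i) For $\theta_0$ as in Proposition 2, $\delta^*(\theta_0)=J^{-1/2+o(1)}$ if and only if $\liminf N/(L/\log L)^{1/2}\ge1$.*

*(ii) For badly approximable $\theta_0$, $\delta^*(\theta_0)=O\{(NJ)^{-1/2}\}$ if and only if $\liminf N/(L/\log L)^{2/3}>0$.*

The test in Proposition 3(ii) uses an explicit estimating function, of degree at most $R$ in the survivor count of group 1. Its bias is at most $\exp(-cNR\log N)$, and its variance is at most $C\exp(CR^2/N)$. The variance bound stays finite up to $R\asymp N^{1/2}$, where the bias bound is $\exp(-cN^{3/2}\log N)$. This gives the exponent $2/3$, and Proposition 3(i) shows that no test improves on it.

**Remark 3.** If all group sizes lie between $N$ and $N'$, subsampling places the minimax risk between $\mathcal R(N',J)$ and $\mathcal R(N,J)$, and similarly for $\delta^*$. Our results do not cover successive risk sets from one cohort, or baseline hazards tending to 0. The procedures are designed to establish attainability, and we make no claim about their performance at moderate sample sizes.

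## References

Baker, A. (1975) *Transcendental Number Theory*, Cambridge University Press.

Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026) Approximate operator inversion for average effects in nonlinear panel models, arXiv:2605.05037.

Bonhomme, S. (2012) Functional differencing, *Econometrica*, 80, 1337–1385.

Chamberlain, G. (2010) Binary response models for panel data: Identification and information, *Econometrica*, 78, 159–168.

Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013) Average and quantile effects in nonseparable panel models, *Econometrica*, 81, 535–580.

Coman, D. and Poletsky, E.A. (2010) Polynomial estimates, exponential curves and Diophantine approximation, arXiv:1009.4408.

Davezies, L., D'Haultfœuille, X., and Mugnier, M. (2020) Fixed effects binary choice models with three or more periods, arXiv:2009.08108.

Dhaene, G. and Weidner, M. (2023) Approximate functional differencing, arXiv:2301.13736.

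Donoho, D.L. and Liu, R.C. (1991) Geometrizing rates of convergence, II, *Annals of Statistics*, 19, 633–667.

Johnson, E.G. (2004) Identification in discrete choice models with fixed effects, working paper, Bureau of Labor Statistics.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, 113, 221–253.

Prentice, R.L. and Gloeckler, L.A. (1978) Regression analysis of grouped survival data with application to breast cancer data, *Biometrics*, 34, 57–67.

Sartori, N. (2003) Modified profile likelihoods in models with stratum nuisance parameters, *Biometrika*, 90, 533–549.

Tan, Z. (2019) Analysis of odds, probability, and hazard ratios: From 2 by 2 tables to two-sample survival data, arXiv:1911.10682.

---

# Supplementary Material

Throughout, $N$ is large. The positive constants $c,C$ may change between occurrences. They depend only on $\Theta$ and $\mathcal T$, and on $\theta_0$ when it is fixed. Let $U$ be the uniform distribution on $\mathcal T$, and let $c_0=\min(1/3,1/t_+)$.

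For every $G$, the function $\phi_G$ and its first two derivatives are bounded by $Ce^{t_+|s|}$. Taking real parts gives

$$
\min\{|\phi_G(s)|,|\phi_G'(s)|\}\ge ce^{-t_+|s|}\qquad\text{if }|\mathrm{Im}\,s|\le c_0. \tag{S1}
$$

Define

$$
d(\theta,\theta')=\min_{G,G'}\ \max_{0\le a,b\le N}|\phi_G(a+b\theta)-\phi_{G'}(a+b\theta')|.
$$

## I Matching of moments

For $1\le D\le N+1$, let

$$
\Lambda_D=\{(a,b)\in\{0,\ldots,N\}^2:\ \min(b,N-a)<D\}.
$$

Its size is $K=D(2N+2-D)$, which lies between $ND$ and $3ND$. Since $\Lambda_D$ consists of $D$ rows and $D$ columns, any unit interval contains at most $CD$ of its nodes.

For any $K$ real points $\lambda$ with this last property and any complex $z$, the $l$th closest point satisfies $\max(1,|z-\lambda|)\ge l/(CD)$. Hence

$$
\prod_\lambda\max(1,|z-\lambda|)\ge K!/(CD)^K\ge(cK/D)^K. \tag{S2}
$$

By Dirichlet's theorem, for each large integer $M$ there are positive integers $q_1\le M$ and $p_1\le CM$ with $|q_1\theta-p_1|\le1/M$. In particular, $\epsilon=\epsilon_N(\theta)\le C/N$.

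When $\epsilon>0$, let $(p,q)$ attain this minimum, so that $p$ and $q$ are coprime. Let $\nu$ be the largest number of points of $\Lambda_D$ on a line of direction $(-p,q)$. Each step along such a line increases $\min(b,N-a)$ by at least $\min(p,q)$. Therefore

$$
\nu-1\le D/\min(p,q). \tag{S3}
$$

**Lemma S1.** *Suppose that $\epsilon>0$. If a polynomial $Q$ of degree less than $K$ is bounded by $\eta$ at the nodes of $\Lambda_D$, then for all complex $z$,*

$$
|Q(z)|\le\eta\,\epsilon^{1-\nu}C^K(1+|z|/N)^K\le\eta\,\epsilon^{1-\nu}(CD)^Ke^{|z|}.
$$

**Proof.** Any difference $a_1+b_1\theta$ of nodes with different indices has absolute value at least $\epsilon$. If $(a_1,b_1)$ is not parallel to $(-p,q)$, then

$$
1\le|qa_1+pb_1|=|q(a_1+b_1\theta)-b_1(q\theta-p)|\le2N|a_1+b_1\theta|.
$$

Let $\omega(z)=\prod_\lambda(z-\lambda)$ over the nodes. At most $CD$ nodes lie within distance 1 of a given node, so (S2) gives

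$$
|\omega'(\lambda)|\ge(cN)^K\epsilon^{\nu-1}(2N)^{-CD}\ge(cN)^K\epsilon^{\nu-1}.
$$

All nodes lie in $[0,CN]$, and Lagrange's formula gives the first bound. The second follows from $1+|z|/N\le(K/N)(1+|z|/K)$. $\square$

**Lemma S2.** *For each $K\ge N$, there is a Laplace transform $B$ of a distribution on $\mathcal T$ with the following property. Let $Q$ be a real polynomial of degree less than $K$, with $Q(0)=0$ and $\max_{|z|\le N}|Q(z)|\le(CK/N)^{-K}$ for a sufficiently large $C$. Then $\phi_U+BQ=\phi_G$ for a distribution $G$ on $\mathcal T$.*

**Proof.** Let $w=(t_+-t_-)/K$. Let $\beta$ be the density of $t_-$ plus a sum of $K$ independent uniform variables on $[0,w]$, and let $B$ be its Laplace transform. For $l<K$, the derivative $\beta^{(l)}$ is bounded by $2^lw^{-l-1}$ and has transform $s^lB(s)$.

Write $Q(s)=\sum_lQ_ls^l$. Cauchy's inequality gives $|Q_l|\le N^{-l}\max_{|z|\le N}|Q(z)|$. Thus $g=\sum_lQ_l\beta^{(l)}$ satisfies $|g|\le1/(t_+-t_-)$ and $\int g=Q(0)=0$. Add $g$ to the density of $U$. $\square$

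**Lemma S3.** *(i) If $\epsilon_N(\theta)\ge e^{-N}$ and $\delta=(CN)^{-(N+1)^2}$ for a sufficiently large $C$, then $P_{\theta+\delta,U}=P_{\theta,G}$ for some $G$.*

*(ii) For each $r=1,\ldots,N$, there are $\theta,\theta'\in\Theta$ and $G$ such that*

$$
-\log|\theta'-\theta|\le L/(2r)+k(r)+CNr,\qquad \chi^2(P_{\theta',U},P_{\theta,G})\le e^{-N}/J.
$$

**Proof.** (i) Take $D=N+1$. Let $Q$ interpolate $\{\phi_U(\lambda+b\delta)-\phi_U(\lambda)\}/B(\lambda)$ at all nodes $\lambda=a+b\theta$. These values are bounded by $\delta e^{CN}$, and $Q(0)=0$. Lemma S1 gives $|Q|\le\delta C^K$ on $|z|\le N$. Lemma S2 then gives $G$ matching all the moments, which determine the law of the table.

(ii) Take $D=r$ and, for sufficiently large constants $C_1,C_2$, put

$$
\epsilon=J^{-1/(2r)}e^{-C_1N},\quad \rho=(C_2r)^{-K},\quad \theta=1+\epsilon,\quad \theta'=1+(1+\rho)\epsilon.
$$

The bound on $|\theta'-\theta|=\rho\epsilon$ is immediate. If $a+b=l$, then $\lambda=a+b\theta$ is within $N\epsilon$ of $l$, and $a+b\theta'=\lambda+\rho(\lambda-l)$. The function

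$$
e_l(s)=\phi_U\{s+\rho(s-l)\}-\phi_U(s)
$$

is bounded by $C\rho$ on $|s-l|\le1$. With $\omega$ the node polynomial of $\Lambda_r$, define

$$
Q(z)=\sum_{l=0}^{2N}\frac1{2\pi\mathrm i}\oint_{|\zeta-l|=c_0}\frac{e_l(\zeta)}{B(\zeta)}\,\frac{\omega(\zeta)-\omega(z)}{\omega(\zeta)(\zeta-z)}\,d\zeta.
$$

By the residue theorem, $Q$ is the real polynomial of degree less than $K$ that interpolates $e_l/B$ at the nodes of $\Lambda_r$ near each $l$. In particular, $Q(0)=0$.

On the contours, $|B|\ge e^{-CN}$ by (S1), and $|\omega|\ge(cN)^K$ by (S2). For $|z|\le N$, the difference quotient of $\omega$ is at most $K(CN)^{K-1}$. Hence $|Q(z)|\le\rho C^K$ there. Lemma S2 gives $G$ with $\phi_G=\phi_U+BQ$.

The function $\phi_G(s)-\phi_U\{s+\rho(s-l)\}$ is bounded by $C$ on $|s-l|\le1$, and it vanishes at the nodes of $\Lambda_r$ near $l$. On the diagonal $a+b=l$, the set $\Lambda_r$ contains either all the points or $r$ of them. By the maximum principle, every remaining moment difference is at most $C(2N\epsilon)^r$.

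Each table probability is at least $c^N$. It is also a linear combination of the moments, with absolute coefficients summing to at most $16^N$. The $\chi^2$ divergence is therefore at most $C^N(2N\epsilon)^{2r}$, which is at most $e^{-N}/J$ for large $C_1$. $\square$

## II Separation of moments

The next lemma shows that matching many moments forces two hazard ratios to be close. All its objects depend on $N$.

**Lemma S4.** *Let $\Psi=\phi_{G'}$. Let $F$ be entire and real on the real line, with $F(0)=1$ and $|F(z)-\phi_G(z)|\le o(1)e^{C|z|}$ uniformly in $z$. Let $D\to\infty$ and $n_1\ge1$, and let $\alpha,\alpha'$ be real with $0\ne\alpha\to0$.*

*Let $Z\subset[-n_1,n_1]$ have at most $CD$ points in each unit interval, and at least $cDn$ points in $[-n,n]$ for $1\le n\le n_1$. Suppose that for each $s\in Z$ there is a real $s'$ such that*

$$
F(s)=\Psi(s'),\qquad F(s+1)=\Psi(s'+1),\qquad F(s+\alpha)=\Psi(s'+\alpha').
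$$

*Then, with $D_1=\min(D,1/|\alpha|)$,*

$$
\log|\alpha'/\alpha-1|\le-\{1-o(1)\}\,|Z|\log D_1.
$$

**Proof.** Put $h=F-\Psi$. Choose $C_0\ge1$ so that, for $R\ge2$ and $|z|\le3R$, both $|\Psi'(z)|$ and $|\Psi''(z)|$ are at most $e^{C_0R}$, and $|\Psi'(z)|\ge e^{-C_0R}$ if also $|\mathrm{Im}\,z|\le c_0$. Fix $A\ge16C_0$. Call $R\ge2$ *good* if $|h|\le e^{-3AR}$ on $|z|\le2R$.

*Step 1: Each fixed $R$ is eventually good.* Every subsequence has a further subsequence along which $F$ and $\Psi$ converge locally uniformly to Laplace transforms $F_\infty$ and $\Psi_\infty$ of distributions on $\mathcal T$. Both limits map the real line onto $(0,\infty)$ with negative derivative. Hence $S=\Psi^{-1}\circ F$ converges to $S_\infty=\Psi_\infty^{-1}\circ F_\infty$ uniformly on a complex neighborhood of $[-3,3]$.

At no fewer than $cD\to\infty$ points of $[-1,1]$, we have

$$
S(s+1)-S(s)=1,\qquad \{S(s+\alpha)-S(s)\}/\alpha=\alpha'/\alpha.
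$$

The last quotient converges uniformly to $S_\infty'$, so we may also assume that $\alpha'/\alpha$ converges. By Hurwitz's theorem, $S_\infty(z+1)-S_\infty(z)\equiv1$ and $S_\infty'$ is constant. Since $S_\infty(0)=0$, it is the identity. Thus $h\to0$ locally uniformly.

*Step 2: An implicit function.* Let $R$ be good. Put $\tau=e^{-AR}$ and $g(z,v)=\Psi(z+v)-F(z)$. Suppose that $|z|\le R+1$ and $|\Psi'(z)|\ge\tau$. On $|v|=2\tau^2$,

$$
|g(z,v)-\Psi'(z)v|\le\tau^3+2e^{C_0R}\tau^4<|\Psi'(z)v|.
$$

By Rouché's theorem, $g(z,\cdot)$ has exactly one zero $V(z)$ in $|v|<2\tau^2$. The function $V$ is analytic on a neighborhood of the set of such $z$. It is real for real $z$, and $V(0)=0$.

For all $|z|\le R+1$ and $|v|\le2\tau^2$, we have

$$
|\partial_zg|\le2e^{C_0R}\tau^2+\tau^3\le\tau/4,\qquad |\partial_vg-\Psi'(z)|\le\tau/2.
$$

Let $(u,u')$ be $(1,1)$ or $(\alpha,\alpha')$, and set

$$
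\Omega_u=\{z:\ |z|\le R,\ |\Psi'(z)|\ge\tau,\ |\Psi'(z+u)|\ge\tau\}.
$$

For $z\in\Omega_u$, the two derivative bounds give

$$
(\tau/2)|V(z+u)-V(z)|\le|g\{z+u,V(z)\}|\le(\tau/4)|u|.
$$

Define $W_u(z)=\{V(z+u)-V(z)-(u'-u)\}/u$. Since $\Psi$ is strictly monotone on the real line, $W_u$ vanishes on $Z\cap[-R,R]$. Evaluating at one such point shows that $|u'-u|\le|u|/2$. Therefore $|W_u|\le1$ on $\Omega_u$.

*Step 3: Using the zeros.* Let $1\le n\le\min(n_1,R/2)$. Let $\omega$ be the monic polynomial with simple zeros at the $K_n$ points of $Z\cap[-n,n]$. With $\gamma=K_n\log(R/n)/(AR)$, the function

$$
\log|W_u(z)/\omega(z)|+\gamma\log|\Psi'(z)\Psi'(z+u)|
$$

is subharmonic near $\Omega_u$. On $|z|=R$, it is at most $-K_n\log(R/2)+2\gamma C_0R$.

At any other boundary point, one of the two derivatives has modulus $\tau$, so $|\mathrm{Im}\,z|>c_0$. Then (S2) gives $|\omega(z)|\ge(cn)^{K_n}$, and the function is at most

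$$
-K_n\log(cn)-\gamma AR+\gamma C_0R=-K_n\log(cR)+\gamma C_0R.
$$

On $[-n,n]$, we have $|\omega|\le(2n)^{K_n}$, and both derivatives have modulus at least $e^{-C_0R}$. The maximum principle now gives

$$
\sup_{[-n,n]}|W_u|\le e^{-X},\qquad X=K_n\{(1-4C_0/A)\log(R/n)-C\}.
$$

Next use the identity

$$
\int_0^1\{V(z+\alpha)-V(z)\}\,dz=\int_0^\alpha\{V(z+1)-V(z)\}\,dz.
$$

It says that $\alpha'/\alpha-1=\alpha^{-1}\int_0^\alpha W_1-\int_0^1W_\alpha$. Consequently,

$$
|\alpha'/\alpha-1|\le2e^{-X}. \tag{S4}
$$

*Step 4: Doubling the radius.* Take $n=\min(n_1,R/C_3)$, where $C_3\ge3$ is a large constant and $R\ge C_3$. Then $X\ge cDn\log(R/n)$. Step 3 gives $|V(z+\alpha)-V(z)|\le3|\alpha|e^{-X}$ on $[-n,n]$. Starting from $V(0)=0$, we obtain $|V|\le3ne^{-X}$, and hence $|h|\le e^{CR-X}$, on the grid $\alpha\mathbb Z\cap[0,n]$.

Let $m$ be an integer with $8R\le m\le n/|\alpha|$. Choose $m$ equally spaced grid points with spacing at least $n/(2m)$. Interpolate $h$ at these points, and bound the remainder by Hermite's formula on the circle of radius $m$, where $|h|\le e^{Cm}$. This gives

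$$
\max_{|z|\le4R}|h(z)|\le e^{CR-X}(CR/n)^m+(CR/m)^m.
$$

Take $m=\lceil A'R\rceil$, with $A'\ge8$ large enough in terms of $A$ that the second term is at most $e^{-6AR}/2$. There is $c_A>0$ such that, if $R\le c_AnD_1$, then $m\le n/|\alpha|$ and the first term is also at most $e^{-6AR}/2$.

Since $D_1\to\infty$, this condition eventually holds for all $C_3\le R\le c_An_1D_1$. In that range, $2R$ is good whenever $R$ is good. By Step 1 and repeated doubling, some $R\ge c_An_1D_1$ is good. Apply (S4) with this $R$ and $n=n_1$. The lemma follows because $A$ can be arbitrarily large. $\square$

**Lemma S5.** *Let $\theta,\theta'\in\Theta$ and $D\le N$ depend on $N$, with $D\to\infty$ and $\epsilon=\epsilon_N(\theta)>0$. Suppose that, for a sufficiently large constant $C_*$,*

$$
d(\theta,\theta')\le\epsilon^{\nu-1}(C_*D)^{-K}. \tag{S5}
$$

*If $p_1,q_1$ are positive integers with $p_1+q_1=o(D)$ and $|q_1\theta-p_1|\le D^{-1+o(1)}$, then*

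$$
-\log|\theta'-\theta|\ge-\log|q_1\theta-p_1|+\{1-o(1)\}k(D).
$$

*In particular, (S5) always implies $-\log|\theta'-\theta|\ge\{1-o(1)\}k(D)$.*

**Proof.** Let $G,G'$ attain $d(\theta,\theta')$. Let $Q$ be the polynomial of degree less than $K$ such that $(\phi_G+Q)(a+b\theta)=\phi_{G'}(a+b\theta')$ on $\Lambda_D$. With $a_0=\lfloor N/2\rfloor$, put

$$
F(z)=\frac{(\phi_G+Q)(a_0+z)}{\phi_{G'}(a_0)},\qquad \Psi(z)=\frac{\phi_{G'}(a_0+z)}{\phi_{G'}(a_0)}.
$$

Since $(a_0,0)\in\Lambda_D$, we have $F(0)=1$. Lemma S1 and (S5) give $|Q(a_0+z)|/\phi_{G'}(a_0)\le e^{-N+|z|}$. Thus $F$ and $\Psi$ have the form required in Lemma S4, with exponential tilts of $G$ and $G'$.

Let $Z$ consist of the points $a+b\theta-a_0$ with

$$
p_1\le a<N,\qquad 0\le b\le N-q_1,\qquad \min(b,N-a)<D-p_1-q_1.
$$

For these indices, $(a,b)$, $(a+1,b)$ and $(a-p_1,b+q_1)$ all belong to $\Lambda_D$. The three equations of Lemma S4 therefore hold with $s'=a+b\theta'-a_0$, $\alpha=q_1\theta-p_1$ and $\alpha'=q_1\theta'-p_1$.

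We have $|Z|\sim D(2N-D)$, and $Z\subset[-n_1,n_1]$ with $n_1=CN$. For $1\le n\le N/8$, each row $b\le cD$ contributes at least $n$ points to $[-n,n]$. After decreasing $c$, this gives the required lower count for all $n\le n_1$.

Now apply Lemma S4, noting that $\alpha'/\alpha-1=q_1(\theta'-\theta)/\alpha$. For the last assertion, choose $(p_1,q_1)$ by Dirichlet's theorem with $M=\lfloor D/\log D\rfloor$. $\square$

## III Proofs

**Proof of Proposition 1.**

Taking $r$ fixed but arbitrarily large in (2) shows that $\Phi=o(L)$. Treating bounded and diverging $r$ separately shows that $\Phi/N\to\infty$.

For the lower bound, draw the $t_j$ independently from the distributions in Lemma S3. If $\Phi=N^2\log N$, use part (i) at a fixed quadratic irrational inside $\Theta$. Otherwise use part (ii) with the minimizing $r$. This $r$ diverges because $\Phi=o(L)$, so $Nr=o\{k(r)\}$. In both cases, two hazard ratios at distance at least $e^{-\{1+o(1)\}\Phi}$ give joint laws with total variation distance $o(1)$. Le Cam's two-point inequality gives the bound.

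For the upper bound, put $\eta=LJ^{-1/2}$. By Hoeffding's inequality, all the $\hat m_{ab}$ are within $\eta$ of their means, except with probability at most $2(N+1)^2e^{-2L^2}=o(e^{-\Phi})$. On this event, $d(\theta,\hat\theta)\le2\eta$. It remains to show, for every sequence of pairs in $\Theta$, that

$$
d(\theta,\theta')\le2\eta\quad\Longrightarrow\quad-\log|\theta'-\theta|\ge\{1-o(1)\}\Phi. \tag{S6}
$$

Let $D_0\le N$ be the least integer with $k(D_0)\ge\Phi$. Then $D_0\to\infty$ and $k(D_0)\sim\Phi$. For $r=\lfloor D_0/5\rfloor$, we have $k(r)\le(2/5)k(D_0)\le\Phi/2$, so (2) gives $\Phi\le L/r$. Thus

$$
D_0\Phi\le CL. \tag{S7}
$$

Write $\epsilon=\epsilon_N(\theta)=|q\theta-p|$ and $H=-\log\epsilon$. For $D\le D_0$, we have $K\log(C_*D)=O(\Phi)=o(L)$. Hence (S5) holds whenever $(\nu-1)H\le(1-\kappa)L/2$ for a fixed $\kappa\in(0,1)$. By passing to subsequences, it suffices to treat three cases.

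*Case 1: $H\ge\Phi$, including $\epsilon=0$.* Compare the moments with indices $(0,q)$ and $(p,0)$. They give

$$
|\phi_{G'}(q\theta')-\phi_{G'}(p)|\le C\epsilon+4\eta.
$$

By (S1), $|q\theta'-p|\le e^{CN}(\epsilon+\eta)$. This implies (S6), since $N=o(\Phi)$ and $\Phi=o(L)$.

*Case 2: $H<\Phi$ and $q\to\infty$.* Then $p\to\infty$ also. For $D=D_0$, (S3) and (S7) give $(\nu-1)H=o(L)$. The last assertion of Lemma S5 gives (S6).

*Case 3: $H<\Phi$ and $q$ is bounded.* Take

$$
D=\min\{D_0,\lfloor(1-\kappa)L/(2H)\rfloor\}.
$$

This diverges, and (S5) holds by (S3). Lemma S5 with $(p_1,q_1)=(p,q)$ gives

$$
-\log|\theta'-\theta|\ge H+\{1-o(1)\}k(D).
$$

If $D=D_0$, this proves (S6). Otherwise $H\ge(1-\kappa)L/\{2(D+1)\}$, and the right side is at least $\{1-\kappa-o(1)\}\Phi$ by (2). Let $\kappa\to0$. $\square$

**Proof of Corollary 1.**

The first assertion follows from $\Phi=o(L)$.

(i) Put $y=L/N$. The choice $r\sim\{y/(2\log y)\}^{1/2}=o(N)$ gives $\Phi\le\{1+o(1)\}N(2y\log y)^{1/2}=o(N^2\log N)$. A minimizing $r$ must therefore satisfy $r=o(N)$ and $r\ge c(y/\log y)^{1/2}$. Hence $k(r)\ge\{1-o(1)\}Nr\log y$. The arithmetic–geometric mean inequality gives the matching lower bound.

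(ii) Only values of $r$ of order $N$ can compete with $N^2\log N$. Setting $r\sim xN$ gives the limit. It is less than 1 exactly when $\tau<2x(1-x)^2$ for some $x\in(0,1]$. The maximum of this function is $8/27$, at $x=1/3$. $\square$

**Proof of Proposition 2.**

With the $t_j$ held fixed, the Kullback–Leibler divergence between $\theta_0$ and $\theta_0+\delta$ is at most $CNJ\delta^2$. Hence

$$
\delta^*(\theta_0)\ge c(NJ)^{-1/2}. \tag{S8}
$$

Lemma S3(i) also gives $\delta^*(\theta_0)\ge(CN)^{-(N+1)^2}$.

Conversely, reject when $\min_G\max_{a,b}|\hat m_{ab}-\phi_G(a+b\theta_0)|>\eta$, with $\eta$ as above. The error probabilities tend to 0 uniformly under $\theta_0$ and under all $\theta'$ with $d(\theta_0,\theta')>2\eta$.

Let $D\le N$ be the largest integer with $k(D)\le(1-\kappa)L/2$. Then $D\to\infty$ and $k(D)\sim\min\{(1-\kappa)L/2,N^2\log N\}$. Since $\epsilon^{\nu-1}\ge e^{-ND}$ and $ND=o\{k(D)\}$, condition (S5) holds whenever $d(\theta_0,\theta')\le2\eta$. Apply Lemma S5 and let $\kappa\to0$. $\square$

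**Proof of Proposition 3(i).**

Let $R=\min\{N,\lfloor c_1L/(N\log N)\rfloor\}$, with $c_1$ a small constant chosen below. If $R<N^{1/2}$, then $\Delta$ is bounded and (S8) suffices. Assume that $R\ge N^{1/2}$, and let $0<\delta\le J^{-1/3}$.

Let $T$ be any real statistic of one table. Write $P(x,y)$ for its mean when the survival probabilities in groups 2 and 1 are $x$ and $y$; this is a polynomial. Put $f_\theta(z)=P(e^{-z},e^{-\theta z})$ and $f=f_{\theta_0}$. Let $v(t)$ be the second moment of $T$ at $(\theta_0,t)$, and let $\|T\|^2=\int v\,dU$. We will bound $f_{\theta_0+\delta}-f$ in terms of $f$ and $v$.

First, $\max|T|\le C^N\|T\|$, so $|f(z)|\le\|T\|e^{CN(1+|z|)}$. Let $K=\lceil C'NR\rceil$. By Cauchy's inequality on the circle of radius $K/N$, the Taylor polynomial of degree $K$ approximates $f$ within $\|T\|(CN\varrho/K)^K$ on $|z|\le\varrho\le K/(2N)$. Expansion in Legendre polynomials shows that any polynomial of degree $K$ is bounded on $|z|\le CR$ by $(CR)^K$ times its $L^1(U)$ norm. For a large enough constant $C'$, these facts give

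$$
M:=\max_{|z|\le t_++2\pi R}|f(z)|\le(CR)^K\int|f|\,dU+e^{-K}\|T\|. \tag{S9}
$$

Second, fix $t\in\mathcal T$ and put $\Pi(w)=P(e^{-t},e^{-\theta_0t}w)$. The binomial likelihood ratio of a complex probability $y'$ to a real probability $y$ has mean squared modulus $[1+|y'-y|^2/\{y(1-y)\}]^N$. By the Cauchy–Schwarz inequality,

$$
|\Pi(w)|\le v(t)^{1/2}\exp(CN|w-1|^2).
$$

For integers $l$, the points $w_l=e^{-2\pi\mathrm il\theta_0}$ satisfy $\Pi(w_l)=f(t+2\pi\mathrm il)$.

Let $\sigma=c_2R/N$. Some arc of length $\sigma$ modulo 1 contains $m=\lceil\sigma R\rceil$ of the numbers $0,\theta_0,\ldots,R\theta_0$. Subtracting one of them gives $m$ integers $l$ with $|l|\le R$ and $|w_l-1|\le7\sigma$. These $w_l$ are separated by $c/R$, because $\theta_0$ is badly approximable.

Interpolate $\Pi$ at these points, and bound the remainder on $|w-1|=100\sigma$. For small enough $c_2$,

$$
\begin{aligned}
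\max_{|w-1|\le7\sigma}|\Pi(w)|&\le(CR)^RM+2(14/93)^mv(t)^{1/2}e^{CN\sigma^2}\\
&\le(CR)^RM+2v(t)^{1/2}e^{-cR^2/N}.
\end{aligned}
$$

By Cauchy's inequality, $|f_{\theta_0+\delta}(t)-f(t)|=|\Pi(e^{-\delta t})-\Pi(1)|$ is at most $C\delta/\sigma\le C\delta N^{1/2}$ times this bound.

Choose $c_1$ so small that $(CR)^{R+K}\le J^{1/4}$. Also, $(CR)^Re^{-K}\le e^{-R^2/N}$. Integrating and using (S9), we obtain for every $T$

$$
\left|\int(f_{\theta_0+\delta}-f)\,dU\right|\le\frac12\int|f|\,dU+\gamma\|T\|,\qquad \gamma=C\delta N^{1/2}e^{-cR^2/N}. \tag{S10}
$$

Finally, apply the Hahn–Banach theorem to the embedding $T\mapsto(f,T)$ in $L^1(U)\oplus L^2(P_{\theta_0,U})$. By (S10), there are a function $g$ with $|g|\le1/2$ and a statistic $u$ with $\|u\|\le\gamma$ such that

$$
\int(f_{\theta_0+\delta}-f)\,dU=\int fg\,dU+E_{\theta_0,U}(Tu)\qquad\text{for all }T.
$$

Taking $T=1$ gives $\int g\,dU=-\bar u$, where $\bar u=E_{\theta_0,U}u$. If $\gamma\le1/4$, then $dG=(1+g+\bar u)\,dU$ is a probability distribution with $G\ge U/4$, and

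$$
P_{\theta_0+\delta,U}-P_{\theta_0,G}=(u-\bar u)P_{\theta_0,U}.
$$

Hence $\chi^2(P_{\theta_0+\delta,U},P_{\theta_0,G})\le4\gamma^2$.

Choose $\delta$ so that $\gamma=J^{-1/2}/4$. This choice satisfies $\delta\le J^{-1/3}$, since $R^2/N\le N=o(L)$. The two laws of $J$ tables then have total variation distance less than $1/2$, so $\delta^*(\theta_0)\ge\delta$. The result follows because $R^2/N\ge c\min(\Delta,N)$. $\square$

**Proof of Proposition 3(ii).**

Put $x_-=e^{-t_+}$, $N'=\lfloor N/2\rfloor$ and $n=\lfloor x_-N'/8\rfloor$. For a large constant $C_4$, let

$$
R=\lceil N^{1/2}+C_4L/(N\log N)\rceil=o(N).
$$

*Step 1: Nodes and weights.* Any $M$ consecutive multiples of $\theta_0$ meet every arc of length $C/M$ modulo 1. Indeed, Dirichlet's theorem gives coprime $p,q$ with $q\le M$ and $|q\theta_0-p|\le1/M$, and bad approximability forces $q\ge cM$. Then $q$ consecutive multiples approximate all points of a translated grid of spacing $1/q$, each within $1/q$.

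We can therefore choose an even integer $D$ with $cR\le D\le R$, and integers $b_1,\ldots,b_D$, as follows. The fractional part $\beta_l$ of $b_l\theta_0$ lies in $[(l-1)/D,l/D)$, with $b_l\in[0,R/3]$ for odd $l$ and $b_l\in[2R/3,R]$ for even $l$.

Consider the $K=2nD$ points $\lambda=\beta_l+i$, for integers $-n\le i<n$. Each can be written as $\lambda=a+b\theta_0$, with $b=b_l$ and an integer $a$ satisfying $|a|\le|\lambda|+CR\le2n$.

Let $\omega$ be their node polynomial and $w(\lambda)=\pm1/\omega'(\lambda)$. These weights alternate in sign along the ordered points. Choose the common sign so that $w(\lambda)>0$ exactly when $b\le R/3$. Define

$$
f(t)=\sum_\lambda|w(\lambda)|e^{-\lambda t}.
$$

The signed sum is, up to sign, a divided difference of $s\mapsto e^{-st}$. Its absolute value is therefore at most $t_+^{K-1}e^{t_+n}/(K-1)!$. Also, $f(t)\ge c|w(\beta_1)|\ge c(2n)^{1-K}$. Since $D\ge cN^{1/2}$, a large enough $C_4$ gives

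$$
\left|\sum_\lambda w(\lambda)e^{-\lambda t}\right|\le(C/D)^{K-1}f(t)\le f(t)/J,\qquad t\in\mathcal T. \tag{S11}
$$

*Step 2: Concentration of the weights.* If $\lambda$ and $\lambda+1$ are both among the points, cancellation in $\omega(s+1)/\omega(s)$ gives

$$
\left|\frac{w(\lambda+1)}{w(\lambda)}\right|=\prod_{l=1}^D\frac{n-y_l}{n+y_l},\qquad y_l=\lambda+1-\beta_l.
$$

A factor is at most $e^{-2y_l/n}$ when $y_l\ge0$, and at least $e^{2|y_l|/n}$ when $y_l\le0$. For $-1\le\lambda<0$, the product is bounded below by a constant, since $D\le n$. Iterating in both directions gives

$$
|w(\beta_l+i)|\le C|w(\beta_l)|\exp\{-Di^2/(2n)\}.
$$

Let $\mu_t(\lambda)=|w(\lambda)|e^{-\lambda t}/f(t)$. This distribution gives mass at most $C\exp(t_+|i|-ci^2/N^{1/2})$ to $[i,i+1)$. Splitting at $|i|=CN^{1/2}$ shows that, for each fixed $C_5$,

$$
|(\log f)'(t)|\le\sum_\lambda|\lambda|\mu_t(\lambda)\le CN^{1/2},\qquad \sum_\lambda e^{C_5\lambda^2/N}\mu_t(\lambda)\le C. \tag{S12}
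$$

*Step 3: The estimating function.* Define $g(e^{-t})=1/f(t)$ for $t\in\mathcal T$, and extend $g$ continuously to $[0,1]$ by constants. By (S12), $\log g$ has Lipschitz constant $CN^{1/2}$. Put $g_i=g(i/N')$ for $x_-N'/2\le i\le N'$, and $g_i=0$ otherwise.

For $x=e^{-t}$ and $I\sim\mathrm{Bin}(N',x)$, let $\bar g(x)=Eg_I$. Hoeffding's bound gives $E\exp(s|I/N'-x|)\le2\exp\{s^2/(8N')\}$. Moreover, $|I/N'-x|\le N'^{-1/2}$ with probability at least $3/4$. Hence

$$
c\le\bar g(x)f(t)\le C. \tag{S13}
$$

For $|a|\le2n$, let $S_a$ count the survivors in a random subsample of $N'+a$ subjects from group 2. Define

$$
X_a=g_i\,r_a(i)\ \text{ at }i=S_a-a,\qquad r_a(i)=\binom{N'}{i}\Big/\binom{N'+a}{i+a},
$$

with $X_a=0$ when $g_i=0$. Direct summation gives

$$
EX_a=x^a\bar g(x),\qquad EX_a^2=x^aE\{g_I^2\,r_a(I)\}.
$$

When $g_i\ne0$, the ratio $r_a(i)$ is a product of $|a|$ factors, each equal to $x^{\mathrm{sign}(a)}\exp\{O(|i/N'-x|+|a|/N)\}$. Hoeffding's bound therefore gives

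$$
EX_a^2\le Cg(x)^2x^{2a}e^{Ca^2/N}.
$$

For group 1, with survivor count $S$ and survival probability $y$, let $Y_b=(S)_b/(N)_b$. Then $EY_b=y^b$. Since $Y_b\le(S/N)^b\le y^b\exp\{b(S/N-y)/y\}$, we also have $EY_b^2\le y^{2b}e^{Cb^2/N}$.

Our estimating function is

$$
T=\sum_\lambda w(\lambda)X_aY_b,\qquad \lambda=a+b\theta_0.
$$

Suppose that $\theta=\theta_0+\delta$ with $|\delta|\le1/N$. Independence of the groups, Minkowski's inequality and (S12) give

$$
(ET^2)^{1/2}\le C\sum_\lambda\mu_t(\lambda)e^{C(\lambda^2+R^2)/N}\le s_T:=Ce^{CR^2/N}.
$$

The mean is

$$
ET=\bar g(x)e^{-R\delta t/2}\left[\sum_\lambda w(\lambda)e^{-\lambda t}+\sum_\lambda w(\lambda)e^{-\lambda t}\{e^{(R/2-b)\delta t}-1\}\right].
$$

Every term in the second sum has the sign of $\delta$, and $|R/2-b|\ge R/6$. By (S11) and (S13), uniformly in $t\in\mathcal T$,

$$
|ET|\le C/J\ \text{ if }\delta=0,\qquad \mathrm{sign}(\delta)\,ET\ge cR|\delta|-C/J\ \text{ otherwise}.
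$$

*Step 4: The test.* Let $\bar T$ be the average of $T$ over the tables, with independent subsampling. Reject if $|\hat\theta-\theta_0|>1/(2N)$ or $|\bar T|>4s_TJ^{-1/2}$.

By Proposition 1, the maximum risk of $\hat\theta$ is eventually at most $e^{-N}$. The first rule therefore rejects with probability $o(1)$ under $\theta_0$, and with probability $1-o(1)$ uniformly over $|\delta|>1/N$. By Chebyshev's inequality, the second rule errs with probability at most $1/9$ under $\theta_0$, and likewise when $Cs_T/(RJ^{1/2})\le|\delta|\le1/N$. Since $R\ge N^{1/2}$ and $R^2/N\le C(1+\Delta)$, the stated bound follows. $\square$

**Proof of Corollary 2.**

(i) By Proposition 2, the stated rate holds exactly when $\liminf N^2\log N/L\ge1/2$. The function $N^2\log N$ is increasing, and at $N=x(L/\log L)^{1/2}$ it is asymptotic to $x^2L/2$. This gives the equivalent condition.

(ii) By Proposition 3, the parametric rate holds exactly when $\Delta=O(1)$, that is, when $L=O(N^{3/2}\log N)$. This is equivalent to $\liminf N/(L/\log L)^{2/3}>0$. $\square$
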